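\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}

\begin{document}

\title{Two-colorings of finite grids: exact homothety numbers \\ and similarity bounds for rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\parindent 0 cm
Dumitru and Prunescu used SAT solvers to compute two-color Gallai numbers of the $1\times k$ rectangle for some $k\le 5$. We study these numbers for arbitrary $k$. From a computer-assisted theorem of Bacher and Eliahou on squares we deduce that the axis-parallel $a\times b$ lattice rectangle, $a\le b$, has homothety number $\max(14a,13b)+1$. For the $1\times k$ rectangle with $k\ge 2$ this is $13k+1$. If moreover $k\equiv\pm1,\pm5 \pmod{13}$, the value stays the same when both axis-parallel orientations are forbidden. Two of the values reported for $k=4$ turn out to be too small. Without any machine search, we prove that the similarity number is at most $10k+2\cdot10^5$ for every $k$, and at least $4k+1$ for odd $k$. We also show that every two-colored square grid of size greater than $4000(k+1)$ contains a monochromatic rectangle similar to $1\times k$ whose short side is a vector in $[-4,4]^2$. For odd $k$ the number $4$ is best possible.

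\vspace{1mm}

{\bf M.S.C.-Classification}: 05D10, 05C15, 52C05
\end{abstract}

\section{Introduction}

Van der Waerden's Theorem on arithmetic progressions has a counterpart in every dimension. By a {\bf homothetic copy} of $A\subset\Z^n$ we mean a set $dA+z$, where $d$ is a positive integer and $z\in\Z^n$.

\begin{theo}[Gallai, see \cite{R,W}]
If $A\subset \Z^n$ is finite and $\Z^n$ is colored with finitely many colors, then some homothetic copy of $A$ is monochromatic.
\end{theo}

We follow the terminology of Dumitru and Prunescu \cite{DP}. The {\bf Gallai Homothety Number} $\Gamma(A,2)$ is the least $m$ such that every $2$-coloring of $\{0,\dots,m-1\}^n$ contains a monochromatic homothetic copy of $A$. The {\bf Gallai Similarity Number} $\Sigma(A,2)$ is defined in the same way, with all sets similar to $A$ admitted as copies. We write $S_m=\{0,\dots,m-1\}^2$ and, for positive integers $a,b,k$,
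$$R_{a,b}=\{0,a\}\times\{0,b\},\qquad R_k=R_{1,k}.$$
Admitting the homothetic copies of both $R_{a,b}$ and $R_{b,a}$ gives a third number, which we call $\Gamma^*(R_{a,b},2)$. Clearly $\Sigma\le\Gamma^*\le\Gamma$. The following values are reported in \cite[Theorems 6.1--6.3]{DP}:
$$
\begin{array}{c|cccc}
k & 2&3&4&5\\ \hline
\Gamma(R_k,2) & 27&40&52&66\\
\Gamma^*(R_k,2) & 23&27&28&\\
\Sigma(R_k,2) & 8&13&15&
\end{array}
$$
Each entry comes from its own SAT computation. We look for statements about infinite families of rectangles.

The homothety question has a complete answer (Theorem \ref{th:gamma}):
$$\Gamma(R_{a,b},2)=\max(14a,13b)+1\quad (a\le b),\qquad\text{so}\qquad \Gamma(R_k,2)=13k+1\quad(k\ge2).$$
This is a short deduction from the computer-assisted work of Bacher and Eliahou \cite{BE} on squares. For two orientations we find infinitely many exact values (Theorem \ref{th:both}):
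$$\Gamma^*(R_k,2)=13k+1\qquad\text{if } k\ge 2 \text{ and } k\equiv\pm1,\pm5\pmod{13}.$$
The entries $52$ and $28$ in the table are too small: we exhibit admissible colorings of $S_{52}$ and $S_{28}$.

Most of our effort goes into the similarity question, where no machine search is used. Theorems \ref{th:lower} and \ref{th:upper} give
$$\Sigma(R_k,2)\ge 4k+1\quad(k\text{ odd}),\qquad\qquad \Sigma(R_k,2)\le 10k+2\cdot10^5\quad(k\ge1).$$
The lower bound agrees with the computed value at $k=3$. The upper bound is better than $13k+1$ only for $k\ge 66667$. It shows that, for long rectangles, rotations lower the Gallai number by a constant factor. We do not determine $\Sigma(R_k,2)$ exactly, but we settle a related question for odd $k$. A large grid always contains a monochromatic rectangle similar to $R_k$ whose short side is a vector in $[-4,4]^2$ (Theorem \ref{th:short}), and for odd $k$ this fails for $[-3,3]^2$. These arguments respond in part to the request in \cite{DP} for other methods and for human-readable proofs.

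Several ingredients come from earlier work. Power residue colorings are a classical source of lower bounds for van der Waerden numbers, see Rabung \cite{Ra}. In dimension one, Brown, Landman and Mishna \cite{BLM} studied three-point sets, and Mouhib \cite{M} computed the homothety numbers of two four-point sets. The paper \cite{M} contains the one-dimensional form of our splitting into congruence classes, and also one of the colorings modulo $13$ of Section \ref{sec:res}. Comparing a count of monochromatic pairs with a count of evenly colored quadruples is the method of Cameron, Cilleruelo and Serra \cite{CCS} for four-term progressions, developed further by Wolf \cite{Wo} and by Lu and Peng \cite{LP}. The parity relation that we use in this count is the one behind \cite[Theorem 2.1]{DP}. What we add is a two-dimensional form of the count, with weights that control the boundary of a finite grid.

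{\bf Open question 1}: {\it Is $\Sigma(R_k,2)=4k+1$ for every odd $k\ge3$?}

{\bf Open question 2}: {\it Does $\Gamma^*(R_k,2)=13k+1$ hold for some $k\not\equiv\pm1,\pm5\pmod{13}$?}

\section{Residue colorings}\label{sec:res}

Let $p$ be an odd prime. A {\bf residue coloring} modulo $p$ is a $2$-coloring $\chi_p$ of $\Z$ in which the nonzero quadratic residues are black and the non-residues are white. Each multiple of $p$ may have either color.

\begin{lemma}\label{lem:res}
Let $(p,r)$ be $(7,2)$, $(11,2)$ or $(13,5)$. Let $v,w$ be integers not divisible by $p$, with $w\equiv\pm rv$ or $v\equiv\pm rw \pmod p$. Then no set $\{z,z+v,z+w,z+v+w\}$ is monochromatic under $\chi_p$.
\end{lemma}

{\bf Proof}: The set does not change if we exchange $v$ and $w$, or if we replace $(z,w)$ by $(z+w,-w)$. So assume $w\equiv rv$. Multiplication by $v^{-1}$ modulo $p$ either preserves or exchanges residues and non-residues. Hence it is enough to show that $\{z,z+1,z+r,z+r+1\}$ is never contained, modulo $p$, in one of the following sets:
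$$
\begin{array}{c|l|l}
p & \text{zero and residues} & \text{zero and non-residues}\\ \hline
7 & 0,1,2,4 & 0,3,5,6\\
11 & 0,1,3,4,5,9 & 0,2,6,7,8,10\\
13 & 0,1,3,4,9,10,12 & 0,2,5,6,7,8,11
\end{array}
$$
For $p=7$ and $p=11$, none of the sets has four cyclically consecutive elements. For $p=13$, the first set contains $z$ and $z+1$ only if $z\in\{0,3,9,12\}$, and the second one only if $z\in\{5,6,7\}$. In neither list do two elements differ by $5$ modulo $13$. \qed

\section{Axis-parallel rectangles}

By the $m\times n$ grid we mean $\{0,\dots,m-1\}\times\{0,\dots,n-1\}$. The next theorem is the only computer-assisted result on which we rely.

\begin{theo}[Bacher - Eliahou \cite{BE}]\label{th:BE}
The $14\times14$ grid and all $13\times n$ grids have $2$-colorings without monochromatic axis-parallel squares. The $14\times15$ grid has no such coloring.
\end{theo}

\medskip
\noindent{\bf One orientation.}

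\begin{theo}\label{th:gamma}
Every $2$-coloring of the $m\times n$ grid contains a monochromatic homothetic copy of $R_{a,b}$ if and only if
$$(m>14a \text{ and } n>13b)\qquad\text{or}\qquad(m>13a\text{ and } n>14b).$$
Consequently $\Gamma(R_{a,b},2)=\max(14a,13b)+1$ for $a\le b$, and $\Gamma(R_k,2)=13k+1$ for $k\ge2$.
\end{theo}

{\bf Proof}: Split the grid into classes according to $(x \bmod a,\ y\bmod b)$. Every homothetic copy of $R_{a,b}$ lies in one class, so the classes can be colored independently. The map $(x,y)\mapsto(\lfloor x/a\rfloor,\lfloor y/b\rfloor)$ identifies each class with a grid, and the copies of $R_{a,b}$ in the class with the axis-parallel squares of that grid. The class of the origin becomes the $\lceil m/a\rceil\times\lceil n/b\rceil$ grid, and the other classes become subgrids of it. Thus a monochromatic copy is unavoidable exactly when a monochromatic axis-parallel square is unavoidable in this grid. By Theorem \ref{th:BE}, this happens exactly when one of $\lceil m/a\rceil$, $\lceil n/b\rceil$ is at least $15$ and the other is at least $14$. \qed

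\medskip
\noindent{\bf Both orientations.} Now the classes can no longer be colored independently, and we need one coloring which serves both rectangles.

\begin{theo}\label{th:both}
Let $(p,r)$ be as in Lemma \ref{lem:res}, let $a\le b$ and $p\nmid ab$. If $b\equiv\pm a$, $b\equiv\pm ra$ or $a\equiv\pm rb\pmod p$, then $\Gamma^*(R_{a,b},2)\ge pb+1$. If in addition $p=13$ and $14a\le13b$, equality holds. Consequently, for $k\ge2$:
\begin{enumerate}
\item $\Gamma^*(R_k,2)=13k+1$ if $k\equiv\pm1,\pm5\pmod{13}$.
\item $\Gamma^*(R_k,2)\ge11k+1$ if $k\equiv\pm1,\pm2,\pm5\pmod{11}$.
\item $\Gamma^*(R_k,2)\ge7k+1$ if $7\nmid k$.
\end{enumerate}
\end{theo}

{\bf Proof}: Put $\lambda=r$ if $b\equiv\pm a$, and $\lambda=1$ otherwise. Give $(x,y)$ the color $\chi_p(x+\lambda y)$. A copy $dR_{a,b}+z$ or $dR_{b,a}+z$ inside $S_{pb}$ has $1\le d<p$. The form $x+\lambda y$ maps its two sides to $(v,w)=(da,\lambda db)$, respectively $(db,\lambda da)$. Both pairs satisfy the hypothesis of Lemma \ref{lem:res}, so the copy is not monochromatic. The equality follows from $\Gamma^*\le\Gamma$ and Theorem \ref{th:gamma}. For $a=1$ the hypothesis reads $k\equiv\pm1,\pm r,\pm r^{-1}$, which gives the three cases. \qed

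\medskip
In particular $\Gamma(R_4,2)=53$ and $\Gamma^*(R_4,2)\ge29$, whereas \cite{DP} reports $52$ and $28$. The disagreement does not depend on Theorem \ref{th:BE}. By Lemma \ref{lem:res} alone, $\chi_{13}(x+2y)$ colors $S_{52}$ without a monochromatic homothetic copy of $R_4$, see Figure \ref{fig:13}. Likewise $\chi_7(x+y)$ colors $S_{28}$ without one in either orientation.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.35]
\foreach \x in {0,...,12} \foreach \y in {0,...,12} \draw (\x,\y) circle (0.18);
\foreach \y in {0,...,12} {
  \foreach \res in {1,3,4,9,10,12} {
    \pgfmathtruncatemacro{\xx}{mod(\res+11*\y,13)}
    \fill (\xx,\y) circle (0.18);
  }
}
\end{tikzpicture}
\caption{The coloring $\chi_{13}(x+2y)$ on $S_{13}$. Sixteen translates of this block color $S_{52}$ with no monochromatic homothetic copy of $R_4$.}
\label{fig:13}
\end{figure}

The same two ingredients apply to rectangles collapsed onto a line. For $k=5$ we recover the value $80$ computed in \cite{M}.

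\begin{theo}
If $k\equiv\pm5\pmod{13}$, then the set $\{0,1,k,k+1\}\subset\Z$ has $\Gamma(\{0,1,k,k+1\},2)=13k+15$.
\end{theo}

{\bf Proof}: Pull a coloring of $\{0,\dots,13k+14\}$ back to the $15\times14$ grid along $(x,y)\mapsto x+ky$. The square given by Theorem \ref{th:BE} maps onto a monochromatic copy. For the lower bound, color $\{0,\dots,13k+13\}$ by a residue coloring with $\chi_{13}(0)\ne\chi_{13}(13)$. Lemma \ref{lem:res} handles the copies with $d\le12$. The only other copy is $\{0,13,13k,13k+13\}$. \qed

\section{Even quadruples}\label{sec:even}

Here we collect the counting facts needed for the upper bounds. The two colors are now $+1$ and $-1$.

Fix positive integers $L$ and $\ell$, a finite set $Q\subset\Z^2$, and for each $q\in Q$ a coloring $f_q$ of the torus $(\Z/L\Z)^2$. Let $z$ be a uniformly random point of the torus. For distinct $q,q'\in Q$ put $u=q'-q$ and
$$x_1=f_q(z),\qquad x_2=f_q(z+\ell u),\qquad y_1=f_{q'}(z),\qquad y_2=f_{q'}(z+\ell u).$$
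We attach the following numbers to the pair $(q,q')$:
$$\beta=\Pr(x_1\ne x_2,\ y_1\ne y_2),\qquad \nu=\Pr(x_1=x_2,\ y_1=y_2),\qquad \mu=\Pr(x_1=x_2=y_1=y_2).$$
Then $\varepsilon=\beta+\nu$ is the probability that the quadruple is {\bf even}, that is, $x_1x_2y_1y_2=1$. We also put
$$C_q(u)=\E\, f_q(z)f_q(z+\ell u)\qquad(u\in\Z^2).$$
By Fourier expansion of $f_q$ and Parseval's identity, $C_q$ is a convex combination of functions $u\mapsto\cos(\xi_1u_1+\xi_2u_2)$. The symbol $\sum'$ denotes a sum over all ordered pairs of distinct points $q,q'\in Q$.

\begin{lemma}\label{lem:count}
With this notation:
\begin{enumerate}
\item $\beta-\nu=-\frac12\big(C_q(u)+C_{q'}(u)\big)$.
\item For all real numbers $\psi_q$ one has $\sum'\psi_q\psi_{q'}(\nu-2\mu)\le\sum_q\psi_q^2$. If $|Q|$ is odd, then also $\sum'(\nu-2\mu)\le|Q|-1$.
\item If $u\neq0$ and $q,q+u,q+2u\in Q$, then
$$2\varepsilon(q,q+u)+2\varepsilon(q+u,q+2u)+\varepsilon(q,q+2u)\ge1.$$
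\end{enumerate}
\end{lemma}

{\bf Proof}: 1. The variable $(x_1x_2+y_1y_2)/2$ is $-1$ on the event defining $\beta$, it is $1$ on the event defining $\nu$, and it vanishes elsewhere.

2. In the same way, $\E(x_1+x_2)(y_1+y_2)=4\mu-4(\nu-\mu)$. Expand the product and translate $z$ in each term. This gives
$$4(2\mu-\nu)=2B_0+B_1+B_{-1},\qquad\text{where } B_j=\E\,f_q(z+j\ell q)f_{q'}(z+j\ell q').$$
For each $j$,
$${\sum}'\psi_q\psi_{q'}B_j=\E\Big(\sum_q\psi_qf_q(z+j\ell q)\Big)^2-\sum_q\psi_q^2 .$$
The square is nonnegative. It is at least $1$ if all $\psi_q=1$ and $|Q|$ is odd.

3. Consider the $3\times3$ array $f_{q+iu}(z+j\ell u)$, $0\le i,j\le2$. Take its four contiguous $2\times2$ blocks and the quadruple of its corners. Every entry belongs to an even number of these five quadruples, so their five products cannot all be $-1$. Hence at least one quadruple is even. Take expectations. \qed

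\section{Rectangles in all orientations}

In this section $a\le b$ are coprime. For $u=(u_1,u_2)$ let $u^\perp=(u_2,-u_1)$ and $\|u\|=\max(|u_1|,|u_2|)$. A lattice rectangle similar to $R_{a,b}$ has sides $v$ and $\pm(b/a)v^\perp$. Both are integer vectors, so $a$ divides $v$. After a suitable choice of the first vertex, these rectangles are therefore exactly the sets
$$R(z,u)=\{z,\ z+au,\ z+bu^\perp,\ z+au+bu^\perp\},\qquad z,u\in\Z^2,\ u\ne0.$$
If $R(z,u)\subseteq S_m$, then $b\|u\|<m$.

\medskip
\noindent{\bf A lower bound.}

\begin{theo}\label{th:lower}
Let $a$ and $b$ be odd. There is a $2$-coloring of $\Z^2$ in which $R(z,u)$ is monochromatic only if $u\in4\Z^2$. Consequently $\Sigma(R_{a,b},2)\ge4b+1$, and $\Sigma(R_k,2)\ge4k+1$ for odd $k$.
\end{theo}

{\bf Proof}: Color by the parity of $\varphi(x,y)=xy+x(x-1)/2$. For $v=au$ and $w=bu^\perp$ we have
$$\varphi(z+v+w)-\varphi(z+v)-\varphi(z+w)+\varphi(z)=v_1w_2+v_2w_1+v_1w_1=ab\,(u_2^2+u_1u_2-u_1^2).$$
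This is odd unless $u_1$ and $u_2$ are both even. So a monochromatic rectangle has $u=2u'$ with $u'\in\Z^2$. Then, modulo $2$, we get $\varphi(z+v)-\varphi(z)\equiv u_1'$ and $\varphi(z+w)-\varphi(z)\equiv u_2'$. Hence $u'_1$ and $u'_2$ are even too. \qed

\medskip
\noindent{\bf Short sides.} {\it Can some other coloring of the lattice avoid the rectangles with $\|u\|=4$ as well?} The answer is negative for all $a$ and $b$.

\begin{theo}\label{th:short}
If $m>4000(a+b)$, then every $2$-coloring of $S_m$ contains a monochromatic rectangle $R(z,u)$ with $\|u\|\le4$. If $a$ and $b$ are odd, there is no $m$ for which $4$ can be replaced by $3$.
\end{theo}

{\bf Proof}: The second claim follows from Theorem \ref{th:lower}. For the first one, regard a coloring $f$ of $S_m$ as a coloring of $(\Z/m\Z)^2$. Apply Section \ref{sec:even} with $L=m$, $\ell=a$, $Q=S_5$ and $f_q(z)=f(z+bq^\perp)$. The numbers $\varepsilon$ and $\mu$ then depend only on $u=q'-q$, and $C_q=C$ does not depend on $q$. A sum of $25$ signs is odd, so Lemma \ref{lem:count}(1) gives
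$${\sum}'(\beta-\nu)=-{\sum}'C(q'-q)=25-\E\Big(\sum_qf(z+aq)\Big)^2\le24.$$
By Lemma \ref{lem:count}(2), $\sum'\nu\le24+2\sum'\mu$. Since $\varepsilon=(\beta-\nu)+2\nu$, we obtain
\begin{equation}\label{eq:72}
{\sum}'\varepsilon\le72+4{\sum}'\mu.
\end{equation}

The difference $u$ occurs for $(5-|u_1|)(5-|u_2|)$ ordered pairs. For $1\le\|u\|\le2$, Lemma \ref{lem:count}(3) says that $4\varepsilon(u)+\varepsilon(2u)\ge1$. We add these $24$ inequalities with the multipliers in the next table. A column stands for all vectors obtained by changing signs and exchanging coordinates.
$$
\begin{array}{l|cccccccc}
u & (1,0)&(2,0)&(1,1)&(2,2)&(2,1)&(4,0)&(4,4)&(4,2)\\ \hline
\text{number of vectors} &4&4&4&4&8&4&4&8\\
\text{multiplier} &5&5/2&4&1&3&0&0&0\\
\text{coefficient of }\varepsilon(u) &20&15&16&8&12&5/2&1&3\\
(5-|u_1|)(5-|u_2|) &20&15&16&9&12&5&1&3
\end{array}
$$
The last row dominates the row above it. Therefore $\sum'\varepsilon\ge4(5+\frac52+4+1)+8\cdot3=74$, and (\ref{eq:72}) yields $\sum'\mu\ge1/2$.

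Suppose that $S_m$ contains no monochromatic $R(z,u)$ with $\|u\|\le4$. Then $\mu(u)$ is at most the proportion of those $z\in S_m$ for which $R(z,u)\not\subseteq S_m$. The horizontal and vertical extents of $R(z,u)$ add up to $(a+b)(|u_1|+|u_2|)$, so $\mu(u)\le(a+b)(|u_1|+|u_2|)/m$. As $\sum'(|u_1|+|u_2|)=2\cdot25\cdot40=2000$, we get $\sum'\mu\le2000(a+b)/m<1/2$, a contradiction. \qed

\medskip
\noindent{\bf An upper bound.} The previous proof needs a grid much larger than the rectangles, because it makes all the functions $C_q$ equal. In a grid of size about $10b$ they need not be equal. We deal with this by weighting the pairs $(q,q')$ so that each $C_q$ can be estimated separately.

\begin{theo}\label{th:upper}
$\Sigma(R_{a,b},2)\le10b+2\cdot10^5a$. Consequently $\Sigma(R_k,2)\le10k+2\cdot10^5$ for every $k\geq 1$.
\end{theo}

We first construct the weights. Let $s_j=0$ for $j\le0$, $s_1=1$, and $s_{j+1}=2.05\,s_j-s_{j-1}$ for $j\ge1$. Thus $s_j=\frac{20}{9}\big((5/4)^j-(4/5)^j\big)$ for $j\ge0$. Rounded to four decimals:
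$$
\begin{array}{c|cccccc}
j&1&2&3&4&5&6\\
s_j&1&2.05&3.2025&4.5151&6.0535&7.8946\\ \hline
j&7&8&9&10&11&12\\
s_j&10.1303&12.8726&16.2586&20.4574&25.6792&32.1849
\end{array}
$$
For integers $i\le j$ put $g(i,j)=g(j,i)=s_is_{12-j}$. Up to a constant factor, this is the Green function of the recurrence on $\{1,\dots,11\}$. Let $Q=\{1,\dots,11\}^2$ and
$$G(q,q')=g(q_1,q_1')\,g(q_2,q_2'),\qquad \psi_q=\sqrt{G(q,q)},\qquad T=\sum_{q\in Q}G(q,q).$$
Note that $G(q,q')=0$ unless both points lie in $Q$. The sums $D_d=\sum_ig(i,i+2d)=\sum_i s_is_{12-2d-i}$ satisfy $T=D_0^2$, $D_0=540.58\ldots$, and
\begin{equation}\label{eq:D}
\frac{D_1}{D_0}>0.4774,\quad \frac{D_2}{D_0}>0.2067,\quad \frac{D_3}{D_0}>0.0756,\quad \frac{D_4}{D_0}>0.0196,\quad \frac{D_5}{D_0}>0.0018.
\end{equation}
The next two lemmas hold for every family of colorings $(f_q)_{q\in Q}$ as in Section \ref{sec:even}.

\begin{lemma}\label{lem:green}
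$\sum'G\cdot(\beta-\nu)\le1.213\,T$.
\end{lemma}

{\bf Proof}: The weight $G$ is symmetric and each $C_q$ is an even function with $C_q(0)=1$. By Lemma \ref{lem:count}(1),
$${\sum}'G\cdot(\beta-\nu)=T-\sum_{q\in Q}H_q,\qquad\text{where } H_q=\sum_{q'\in Q}G(q,q')\,C_q(q'-q).$$
For $1\le j\le11$ put $h_j(\xi)=\sum_ng(j,n)e^{\mathrm{i}(n-j)\xi}$. Since $C_q$ is a convex combination of cosines, $H_q$ is a convex combination of numbers $\mathrm{Re}\,\big(h_{q_1}(\xi_1)h_{q_2}(\xi_2)\big)$.

The expression $2.05\,g(j,n)-g(j,n-1)-g(j,n+1)$ equals $s_{j+1}s_{12-j}-s_js_{11-j}=s_{12}$ at $n=j$. It equals $-s_{12-j}$ at $n=0$ and $-s_j$ at $n=12$, and it vanishes at all other integers. Hence
$$(2.05-2\cos\xi)\,h_j(\xi)=s_{12}-s_{12-j}e^{-\mathrm{i}j\xi}-s_je^{\mathrm{i}(12-j)\xi}.$$
The first factor is positive, and the right side lies in the disc with center $s_{12}$ and radius $s_j+s_{12-j}<s_{12}$. Using also $g\ge0$, we get
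$$|\arg h_j(\xi)|\le\alpha_j:=\arcsin\frac{s_j+s_{12-j}}{s_{12}},\qquad |h_j(\xi)|\le h_j(0)=20(s_{12}-s_j-s_{12-j}).$$
These quantities have the following upper bounds:
$$
\begin{array}{c|cccc}
j&1,11&2,10&3,9&4,\dots,8\\ \hline
\alpha_j&56^\circ&44.4^\circ&37.3^\circ&33^\circ\\
h_j(0)&110.2&193.6&254.5&
\end{array}
$$
If $\alpha_{q_1}+\alpha_{q_2}\le90^\circ$, then $H_q\ge0$. Otherwise $H_q\ge-h_{q_1}(0)h_{q_2}(0)\sin(\alpha_{q_1}+\alpha_{q_2}-90^\circ)$. Up to the symmetries of $Q$, the second case occurs only for $q=(1,1)$, $(1,2)$, $(1,3)$. These represent $4$, $8$, $8$ points, and the sines are at most $0.375$, $0.181$, $0.058$. So
$$-\sum_qH_q\le110.2\,(4\cdot0.375\cdot110.2+8\cdot0.181\cdot193.6+8\cdot0.058\cdot254.5)<62200<0.213\,T.$$
\qed

\begin{lemma}\label{lem:pack}
There are weights $w(q,q')$, for distinct $q,q'\in Q$, such that
$$0\le w\le G,\qquad G+w\le1.2\,\psi_q\psi_{q'},\qquad {\sum}'w\,\varepsilon\ge2.47\,T.$$
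\end{lemma}

{\bf Proof}: For $u\in\Z^2$ with $\|u\|\le5$ define $\theta(u)$ by the next table. For all other $u$, including the non-integral ones, let $\theta(u)=0$.
$$
\begin{array}{c|cccccc}
|u_1|\ \backslash\ |u_2|&0&1&2&3&4&5\\ \hline
0&0&0.18&0.38&0.75&0.69&1\\
1&0.18&0.43&0.62&0.99&1&1\\
2&0.38&0.62&0.50&1&0.79&1\\
3&0.75&0.99&1&1&1&1\\
4&0.69&1&0.79&1&1&1\\
5&1&1&1&1&1&1
\end{array}
$$
Multiply the inequality of Lemma \ref{lem:count}(3) by $\theta(u)G(q,q+2u)$, and sum over all $q$ and $u\ne 0$ with $q,q+2u\in Q$. The coefficient of $\varepsilon(q,q+u)$ in the sum is
$$w(q,q+u):=2\theta(u)\big(G(q,q+2u)+G(q-u,q+u)\big)+\theta(u/2)\,G(q,q+u).$$
By (\ref{eq:D}),
$${\sum}'w\,\varepsilon\ \ge\ \sum_u\theta(u)D_{|u_1|}D_{|u_2|}\ \ge\ 4\,(0.2365+0.3814)\,T\ >\ 2.47\,T.$$
Here $0.2365$ comes from the vectors with $u_1>0=u_2$, and $0.3814$ from those with $u_1,u_2>0$.

Next we compare $w$ with $G$. In a coordinate where $q$ and $q+u$ differ by $d\geq 0$, the corresponding factor of $G(q,q+u)$ is $s_is_j$, with $i,j\ge1$ and $i+j=12-d$. Prolonging the segment beyond one end multiplies this factor by $s_{i-d}/s_i$. Prolonging it beyond the other end multiplies it by $s_{j-d}/s_j$. Inspection of the at most six pairs $\{i,j\}$ for each $d\le 5$ gives $(s_{i-d}/s_i)^2+(s_{j-d}/s_j)^2\le t_d^2$, where:
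$$
\begin{array}{c|cccccc}
d&0&1&2&3&4&5\\ \hline
\text{maximizing pair}&\text{any}&5,6&5,5&1,8&1,7&1,6\\
t_d&1.415&1.07&0.75&0.471&0.317&0.127
\end{array}
$$
If $\|u\|>5$, then $w=\theta(u/2)G\le G$. If $\|u\|\le5$, the Cauchy--Schwarz inequality gives
$$\frac{w(q,q+u)}{G(q,q+u)}\le2\,\theta(u)\,t_{|u_1|}t_{|u_2|}+\theta(u/2).$$
By the two tables, the right side is at most $0.55$ when $|u_1|+|u_2|=1$, and at most $1$ in all cases. So $w\le G$.

Finally, for $1\le i\le j\le11$,
$$\frac{g(i,j)^2}{g(i,i)\,g(j,j)}=\prod_{n=i}^{j-1}\frac{s_n\,s_{11-n}}{s_{n+1}\,s_{12-n}}.$$
The largest factor occurs at $n=5,6$ and equals $s_5/s_7<0.774^2$. Hence $G(q,q')\le0.774^{|u_1|+|u_2|}\psi_q\psi_{q'}$ for $u=q'-q$. Since $1.55\cdot0.774<1.2$ and $2\cdot0.774^2<1.2$, we get $G+w\le1.2\,\psi_q\psi_{q'}$. \qed

\medskip
{\bf Proof of Theorem \ref{th:upper}}: Let $L=2\cdot10^5$, $\ell=1$ and $m=10b+La$. Suppose that $f$ colors $S_m$ without a monochromatic $R(z,u)$. Identify $S_L$ with $(\Z/L\Z)^2$, and put
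$$f_q(z)=f\big(az+b\,(q_2-1,\ 11-q_1)\big)\qquad(z\in S_L,\ q\in Q).$$
All these arguments of $f$ lie in $S_m$. Let $u=q'-q\neq 0$. If the sum $z+u$, taken in $\Z^2$, belongs to $S_L$, then $x_1,x_2,y_1,y_2$ are the colors of a rectangle with sides $au$ and $bu^\perp$, so they are not all equal. Therefore $\mu\le(|u_1|+|u_2|)/L\le20/L$. By Lemma \ref{lem:count}(2) and the inequality $(\sum_q\psi_q)^2\le121\,T$,
$${\sum}'\psi_q\psi_{q'}\,\nu\le T+\frac{40}{L}\cdot121\,T<1.025\,T.$$
As $\beta,\nu\ge0$, Lemmas \ref{lem:pack} and \ref{lem:green} now give
$$2.47\,T\le{\sum}'w\cdot(\beta+\nu)\le{\sum}'G\cdot(\beta-\nu)+{\sum}'(G+w)\,\nu\le(1.213+1.2\cdot1.025)\,T=2.443\,T.$$
This is a contradiction. \qed

\section{Implications in discrete geometry}

The results on finite grids bound the size of the rectangles that must occur in the whole lattice.

\begin{cor}
Let $a\le b$ be coprime. Every $2$-coloring of $\Z^2$ contains:
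\begin{enumerate}
\item Infinitely many monochromatic copies $dR_{a,b}+z$ with $d\le13$. The bound $13$ is best possible.
\item Infinitely many monochromatic rectangles $R(z,u)$ with $\|u\|\le4$, hence with short side of length at most $4\sqrt2\,a$. The bound on $\|u\|$ is best possible if $a$ and $b$ are odd.
\end{enumerate}
\end{cor}

{\bf Proof}: The lattice contains infinitely many disjoint translates of any finite grid. For the first claim, apply Theorem \ref{th:gamma} to the $(14a+1)\times(13b+1)$ grid, in which every copy has $d\le13$. By Lemma \ref{lem:res}, the coloring $\chi_{13}(\lfloor x/a\rfloor+5\lfloor y/b\rfloor)$ has no monochromatic copy with $d\le12$. The second claim follows from Theorems \ref{th:short} and \ref{th:lower}. \qed

\medskip
For squares, this replaces the edge-lengths $14$ and $6$ of \cite[Corollary 9.2]{DP} by $13$ and $4\sqrt2$. The first of these two bounds is already immediate from \cite{BE}.

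\end{document}
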